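# Representative Ranking in Clustered Populations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that highlights a few comments from a discussion may want them both to score well and to represent its users. These goals can conflict. Revel, Milli, Lu, Watson-Daniels and Nickel (2025) showed that the conflict is mild when opinions cluster: under a Mallows mixture with few, concentrated components, *justified representation* (JR) has a low price for every additive scoring rule. Their proof follows a random ranking as it is built by repeated insertion. We give a shorter, self-contained proof of the same theorem, with the same constants, that needs no sampling procedure. Rotating the item labels permutes the possible approval sets, and the bound comes from solving the resulting linear inequality.

## 1. Introduction

Public deliberation depends on the quality of what is said and on the range of people who are heard. Online, ranking algorithms shape both. Revel et al. (2025) proposed that a platform choose its $k$ featured comments to maximize a score, such as civility or engagement, subject to justified representation (Aziz et al., 2017).

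How much score does the constraint cost? In the worst case the loss is unbounded. The main theorem of Revel et al. (their Theorem 3) treats users drawn from a mixture of $\gamma$ Mallows models. It bounds the loss, with probability at least $1-\delta$, by a factor $k/(k-q)$, where $q$ is an explicit quantity, linear in $\gamma$ and logarithmic in $k/\delta$. Nearly all the work in their proof goes into bounding the chance that a user approves none of their group's leading items.

In this paper, we replace that work with one bijection. We make two simplifications.

1. **Sets in place of rankings.** We use a single property of the Mallows model: the probability of an approval set is proportional to $\phi$ raised to the sum of its labels. This removes the insertion procedure, the need to justify it, and the induction that tracks positions during insertion.
2. **One rotation in place of a product formula.** A cyclic shift changes the label sum by one of just two amounts. This yields a linear inequality whose solution is exactly the constant in the theorem (§4.2). No normalizing constant or product of insertion probabilities is evaluated.

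The complete proof is in Appendix A. The only outside result it uses is Markov's inequality.

## 2. Related work

JR was introduced by Aziz et al. (2017) for approval-based committee elections. Bredereck et al. (2019) observed that far fewer than $k$ items often suffice to meet it, and Elkind et al. (2023) proved this for independent random approvals. Elkind et al. (2022) studied the price of JR for utilitarian welfare by first securing JR and then filling the free seats with high-scoring items. More recently, Hafid et al. (2026) compared opinion-selection rules empirically, and Boehmer et al. (2026) gave worst-case guarantees for committees with exogenous quality scores.

The closest work is Revel et al. (2025), whose proof of the Mallows bound is the only one we know. The statements of Theorem 1 and Lemma 1 below are theirs. So is the short deduction of the theorem from the lemma, which we write out in full. They prove the lemma through a bottom-up variant of the repeated insertion model (Doignon et al., 2004), a relative of the decomposition of a Mallows ranking into independent inversion counts (Fligner and Verducci, 1986). In contrast, our proof of the lemma uses neither construction.

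Our ingredients have classical roots. The distribution of the approval set comes from the inversion count behind Gaussian binomial coefficients (Stanley, 2012, §1.7), and a closed form for it appears in Song et al. (2025, Lemma 11). The exact version of our rotation step amounts to the standard identity $(1-\phi^{N-\tau})\binom{N}{\tau}_\phi=(1-\phi^N)\binom{N-1}{\tau}_\phi$. We claim neither fact as new, and we prove what we need directly.

## 3. Problem Setting

We follow the framework of Revel et al. (2025).

### 3.1. Model and Scoring Rule

Write $[m]=\{1,\dots,m\}$. An instance $\mathcal I$ consists of items $[m]$, users $[n]$, an approval set $A_u\subseteq[m]$ for each user $u$, and a target size $k\in[m]$. A *scoring rule* gives each item $x$ a score $f(x)\ge0$, which may depend arbitrarily on the approval sets. The score of a set is $f(S)=\sum_{x\in S}f(x)$.

### 3.2. Justified Representation

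**Definition 1 (Justified Representation).** A group of users is *cohesive* if some item is approved by all its members. A set $S$ of $k$ items *satisfies JR* if every cohesive group of at least $n/k$ users has a member who approves an item of $S$.

### 3.3. The Price of Justified Representation

**Definition 2 (Price of JR).** Let $S^*$ maximize $f$ among all sets of $k$ items, and let $S^*_{JR}$ maximize $f$ among those that satisfy JR. The *price of JR* is
$$P(\mathcal I,f)=f(S^*)/f(S^*_{JR}).$$
We read $0/0$ as $1$, and $a/0$ as $\infty$ for $a>0$.

## 4. The Price of JR in a Clustered Setting

We first state the theorem and then illustrate the idea of the proof.

### 4.1. Clusters as Mallows Components

**Definition 3 (Mallows model).** Given a reference ranking $\sigma$ of the items and a dispersion $\phi\in[0,1]$, the model $M(\phi,\sigma)$ draws a ranking $\pi$ with probability proportional to $\phi^{d(\pi,\sigma)}$. Here $d(\pi,\sigma)$ counts *inversions*, the pairs of items that $\pi$ and $\sigma$ order differently, and $0^0=1$.

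**Definition 4 (Mallows mixture).** A mixture with $\gamma$ components picks $g\in[\gamma]$ with probability $\lambda_g$ and then draws from $M(\phi_g,\sigma_g)$. We write $\phi_{\max}=\max_g\phi_g$.

Each user approves the first $\tau$ items of their ranking. We take $1\le\tau<m$, since for $\tau\in\{0,m\}$ every set of $k$ items satisfies JR. Define the following continuous function on $[0,1]$:
$$
\rho(\phi)=\frac{\phi^\tau+\dots+\phi^{m-1}}{1+\dots+\phi^{m-1}}
=\begin{cases}\dfrac{\phi^\tau-\phi^m}{1-\phi^m}&\text{if }\phi<1,\\[2ex] \dfrac{m-\tau}{m}&\text{if }\phi=1.\end{cases}
$$

**Theorem 1 (Revel et al., 2025, Theorem 3).** *Let $0<\delta<1$. Draw the users' rankings independently from a Mallows mixture with $\gamma$ components and any $\phi_{\max}\in[0,1]$, and let each user approve their first $\tau$ items. With probability at least $1-\delta$, every scoring rule $f$ satisfies*
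$$
P(\mathcal I,f)\le\frac{k}{\max(0,k-q)},
\qquad\text{where}\qquad
q=\gamma\left\lceil\frac{\log(k/\delta)}{\log\bigl(1/\rho(\phi_{\max})\bigr)}\right\rceil .
$$

The two expressions for $\rho$ give the two cases of the original formula for $q$. At $\phi_{\max}=0$ the ceiling is given its limiting value $1$, so that $q=\gamma$, in agreement with the remark that follows the original theorem.

### 4.2. Rotating the Labels

Number the items in reference order. An approval set then has probability proportional to $\phi$ raised to the sum of its labels. Take $m=4$, $\tau=2$ and $0<\phi<1$, and lower every label by one, with $1$ wrapping around to $4$.

| | Approval sets | After rotation | Change in sum |
|---|---|---|---|
| Without item 1 | $\{2,3\},\{2,4\},\{3,4\}$ | $\{1,2\},\{1,3\},\{2,3\}$ | $-\tau=-2$ |
| With item 1 | $\{1,2\},\{1,3\},\{1,4\}$ | $\{1,4\},\{2,4\},\{3,4\}$ | $m-\tau=2$ |

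The same six sets appear before and after the rotation, so their total probability is still $1$. If $p$ is the probability that item 1 is not approved, this says
$$1=\phi^{-\tau}p+\phi^{m-\tau}(1-p),$$
whose solution is $p=\rho(\phi)$.

Rotating only the labels $i,\dots,m$ shows in the same way that excluding each further item $i$ multiplies the probability by at most $\rho(\phi)$. A few leading items from each component therefore reach almost all users, and the other slots can go to the highest scores.

## 5. Discussion

The original argument introduces a bottom-up sampler, whose agreement with the Mallows model is stated without proof. It then separates two ranges of the prefix length and shows by induction that the best position held by a leading item never worsens during insertion. Finally it multiplies the insertion probabilities and bounds each factor. The rotation replaces all of these steps. Our proof also supplies the monotonicity of $\rho$, which the original uses implicitly when it passes from $\phi_g$ to $\phi_{\max}$.

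**Limitations.** We simplify the proof and do not improve the bound. As in the original, Markov's inequality makes no use of independence between users, so the guarantee holds for correlated users but does not sharpen as $n$ grows.

**Future work.** Stronger representation axioms ask that some users approve several selected items. It would be interesting to see whether a similar relabeling bounds their price in clustered populations.

## Impact Statement

This work makes an existing guarantee for representative comment ranking easier to verify. Whether that guarantee applies to a given platform depends on how well a Mallows mixture describes its users.

## A. Proofs

### A.1. Proof of Theorem 1

We begin with a single user.

**Lemma 1.** *Let $A$ be the set of the first $\tau$ items of $\pi\sim M(\phi,\sigma)$. For $s\in[m]$, the probability that $A$ contains none of the first $s$ items of $\sigma$ is at most $\rho(\phi)^s$.*

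*Proof.* Both quantities are continuous in $\phi\in[0,1]$, so assume $0<\phi<1$. Number the items $1,\dots,m$ along $\sigma$, and let $w(B)$ be the sum of the elements of a $\tau$-set $B$.

The $j$-th smallest element $b$ of $B$ exceeds exactly $b-j$ items outside $B$. A ranking with $A=B$ therefore has $w(B)-\tau(\tau+1)/2$ inversions between $B$ and its complement. Summing over the orders within these two sets contributes a factor that is the same for every $B$, so
$$\Pr(A=B)\ \propto\ \phi^{w(B)}.\tag{1}$$

Let $p_i=\Pr(A\subseteq\{i+1,\dots,m\})$, so that $p_0=1$. Fix $i\in[m]$, and let $r$ rotate $\{i,\dots,m\}$ by sending $i$ to $m$ and every other $x$ to $x-1$. Then $r$ permutes the $\tau$-subsets $B$ of $\{i,\dots,m\}$, which are of two kinds:

- those with $i\notin B$ have total probability $p_i$ and satisfy $w(rB)=w(B)-\tau$;
- those with $i\in B$ have total probability $p_{i-1}-p_i$ and satisfy $w(rB)\le w(B)-\tau+m$.

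By (1),
$$p_{i-1}=\sum_B\Pr(A=rB)\ \ge\ \phi^{-\tau}p_i+\phi^{m-\tau}(p_{i-1}-p_i).$$
This rearranges to $(1-\phi^m)\,p_i\le(\phi^\tau-\phi^m)\,p_{i-1}$, that is, $p_i\le\rho(\phi)\,p_{i-1}$. Hence $p_s\le\rho(\phi)^s$. ∎

*Proof of Theorem 1.* Write $q=\gamma s$, so that $s\ge1$ and $\rho(\phi_{\max})^s\le\delta/k$. We may assume $q<k$, since otherwise the bound is infinite. The function $\rho$ is increasing, because $\rho(0)=0$ and
$$\frac1{\rho(\phi)}-1=\frac{\phi^{-1}+\dots+\phi^{-\tau}}{1+\dots+\phi^{m-\tau-1}}$$
decreases on $(0,1]$.

Let $T$ consist of the first $s$ items of each reference ranking, so $|T|\le q$. By Lemma 1, a given user approves nothing in $T$ with probability at most
$$\sum_{g}\lambda_g\,\rho(\phi_g)^s\le\rho(\phi_{\max})^s\le\delta/k.$$
The expected number of such users is at most $\delta n/k$. By Markov's inequality, with probability at least $1-\delta$ there are fewer than $n/k$ of them.

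On this event, every group of at least $n/k$ users has a member who approves an item of $T$, so every set of $k$ items containing $T$ satisfies JR. Given $f$, choose such a set that also contains the $k-q$ highest-scoring items of $S^*$. Scores are nonnegative, so
$$f(S^*_{JR})\ge\frac{k-q}{k}\,f(S^*),$$
which gives $P(\mathcal I,f)\le k/(k-q)$. ∎
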